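\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{The smallest valid p-value based on the empirical risk:\\ two atoms, three atoms and a devil's staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For i.i.d.\ losses in $[0,1]$, the smallest valid p-value based on the empirical risk is the largest lower tail that their sum can have given the mean. Finding it is a problem that goes back to Hoeffding and Shrikhande. We solve it exactly, for all large sample sizes, in most of the large deviation range. If the odds ratio of the empirical risk to the null risk is at least $1/5$, the answer is the larger of two binomial tails. If the odds ratio is small, every worst-case law has at most three atoms, and we identify their form. Where the third atom is needed, the limiting p-value is governed by a devil's staircase in the fractional part of the total loss. This disproves Meester's conjectured description of the worst-case laws.
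\end{abstract}

\section{Introduction}

A p-value is valid, or super-uniform, if under the null hypothesis it is stochastically at least as large as a uniform variable. Such p-values drive the testing procedures used to calibrate predictive algorithms \cite{ltt,rcps}. For bounded losses they usually come from a concentration inequality, such as those of Hoeffding \cite{hoeffding}, Bentkus \cite{bentkus}, or Pelekis, Ramon and Wang (PRW) \cite{prw}. Alvarez \cite{alvarez} derived the PRW p-value and compared the three. Each is the smallest somewhere, and in his table their ranking changes with the fractional part of the total loss. We ask what the best possible p-value of this kind is, and how it depends on that fractional part.

Let $L_1,\dots,L_n$ be i.i.d.\ losses in $[0,1]$ with mean $R$ and empirical risk $\hat R\coloneqq\frac1n\sum_iL_i$. For $\alpha\in(0,1)$ we test $H_0:R>\alpha$ against $H_1:R\le\alpha$. Define
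\begin{equation}\label{Pn}
P_n(s)\coloneqq\max\Big\{\Prob\Big(\sum_{i=1}^nL_i\le s\Big):\ \E L_1=\alpha\Big\}.
\end{equation}
The maximum exists by weak compactness, and a law attaining it is called \emph{extremal}. Scaling the losses by $\alpha/R$ shows that $P_n$ dominates the distribution function of $n\hat R$ under $H_0$. Hence $P_n(n\hat R)$ is valid. Conversely, if $g$ is non-decreasing and $g(n\hat R)$ is valid, then $\Prob(n\hat R\le s)\le g(s)$ under $H_0$. Mixing an extremal law with a vanishing mass at $1$ gives $g\ge P_n$. So $P_n(n\hat R)$ is the smallest valid p-value that is a non-decreasing function of $\hat R$.

Hoeffding and Shrikhande \cite{hs} solved part of the case $n=2$ of \eqref{Pn}, and Spinetto \cite{spinetto} posed the general problem in the context of auditing. Meester \cite{meester} completed the case $n=2$, using Lagrange conditions of Mattner \cite{mattner}. He conjectured that for every $n$ the extremal laws belong to a specified finite list, whose members have two atoms or have support $\{0,y,1\}$. Chi, Sun and Wang \cite{csw} recently solved the analogous problem for non-negative variables, which covers $s\ge n-1$. Related sharp bounds are known for independent summands at $s=1$ in the Poisson limit \cite{dance}, and for adapted summands \cite{storopoli}.

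We study the large deviation range, where $s/n$ stays away from $0$ and below $\alpha$. Put
$$k\coloneqq\lfloor s\rfloor,\qquad \sigma\coloneqq s-k,\qquad r\coloneqq\frac{s(1-\alpha)}{(n-s)\alpha}\in(0,1).$$
The odds ratio $r$ is also the natural parameter of the PRW bound, which at integers is a binomial tail divided by $1-r$. Theorem \ref{main} shows that for large $n$, if $r\ge1/5$ or $\sigma\le0.7$, then exactly
\begin{equation}\label{closed}
P_n(s)=\max\Big\{\Prob\Big(Bin\Big(n,\frac{\alpha(n-k)-\sigma}{n-s}\Big)\le k\Big),\ \Prob\Big(Bin\Big(n,\frac{\alpha(k+1)}{s}\Big)\le k+1\Big)\Big\}.
\end{equation}
For $r$ below an absolute constant $r_0$, it reduces \eqref{Pn} for every $\sigma$ to an explicit family of laws with at most three atoms. Meester's bound on the number of atoms is therefore right in these regimes. His list is not: on infinitely many intervals of $\sigma$, the extremal laws have three atoms and none of them is $0$.

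The classification is not complete. For $r_0<r<1/5$ and $\sigma>0.7$ we obtain only a variational formula for the asymptotics of $P_n$, with explicit bounds. We do not compute $r_0$ or the required sample size.

\section{Main results}

We start from the sharp form of Feige's inequality in \cite{fu}, which rests on \cite{vt}.

\begin{theorem}
Let $X_1,\dots,X_n$ be independent and non-negative with $\E X_i\le1$, and let $S$ be their sum. For every $\delta\ge1$, $\Prob(S<\E S+\delta)\ge(1-\frac1{n+\delta})^n$.
\end{theorem}

\begin{corollary}\label{feige}
If $U\ge0$ is infinitely divisible with mean $m<z$, then $\Prob(U<z)\ge e^{-m/z}$.
\end{corollary}

\begin{proof}
We may assume $m>0$. Write $nU/m$ as a sum of $n$ i.i.d.\ non-negative variables, take $\delta=n(z-m)/m$, and let $n\to\infty$.
\end{proof}

Throughout we write
$$\theta\coloneqq1-\sigma,\qquad\rho\coloneqq1/r,\qquad\kappa\coloneqq\rho-1,\qquad\gamma\coloneqq1-r,\qquad w\coloneqq\kappa\theta .$$
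Extremal laws turn out to be close to Bernoulli laws, and the difference is described by a limit problem. A \emph{pair} consists of independent variables $U$ and $D$ with finite means $m$ and $m'$. Each is the sum of a non-negative constant (its \emph{drift}) and of the points of a Poisson process on $(0,\frac12]$ (its \emph{jumps}). Let $\nu$ be the intensity of the jumps of $U$. Define
$$Z\coloneqq U-D,\qquad f(z)\coloneqq\rho^{\lfloor z-\theta\rfloor},\qquad J\coloneqq e^{-\kappa m+\gamma m'}\,\E f(Z),\qquad\Phi(\theta)\coloneqq\sup_{\text{pairs}}J .$$
A pair attaining the supremum is \emph{optimal}. The constant pairs $(\theta,0)$ and $(0,\sigma)$ give
\begin{equation}\label{const}
\Phi(\theta)\ge\max\{e^{-w},\,re^{\gamma\sigma}\}.
\end{equation}
A change of drift can be compensated by a change of $\theta$. So for $\eta\ge0$,
\begin{equation}\label{drift}
e^{-\kappa\eta}\Phi(\theta)\le\Phi(\theta+\eta)\le e^{-\gamma\eta}\Phi(\theta).
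\end{equation}
In particular, a pair stays optimal when we remove part of its drift and shift $\theta$ accordingly. Since $\kappa>\gamma$, an optimal pair has at most one non-zero drift.

\subsection{Outline}

\begin{itemize}
\item We derive first-order conditions for optimal pairs and show that extremal laws converge to optimal pairs (Lemmas \ref{foc} and \ref{limit}).
\item We show that optimal pairs are constant outside a corner of the $(r,\sigma)$ square (Lemma \ref{nojump}). For small $r$, a non-constant optimal pair is close to a Poisson number of jumps of size $\theta$ (Lemma \ref{far}).
\item We turn these statements into exact ones for finite $n$ (Lemma \ref{exact}) and deduce the main theorem. The two lemmas about finite $n$ are proved in the Appendix.
\end{itemize}

Given a pair, let $\pi$ be its law reweighted by $f(Z)/\E f(Z)$, and put $H(x)\coloneqq\E f(Z+x)/\E f(Z)$. For $x\in[0,1]$, let $E_x$ be the event that the fractional part of $Z-\theta$ is at least $1-x$. Then $H(x)=1+\kappa\,\pi(E_x)$. Let $\psi$ be the piecewise linear interpolation of $j\mapsto\rho^j$, $j\in\mathbb Z$. It is convex, and $\psi(x)=1+\kappa x$, $\psi(-x)=1-\gamma x$ for $x\in[0,1]$.

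We call $x\in(0,1)$ a \emph{contact point} if $H(x)=\psi(x)$, that is, if $\pi(E_x)=x$. The next lemma is the Poisson analogue of the Lagrange conditions in \cite{mattner,meester}.

\begin{lemma}\label{foc}
For an optimal pair, $H\le\psi$ on $\mathbb R$. Almost surely, every jump of $U$ is a contact point, and so is $1-y$ for every jump $y$ of $D$.
\end{lemma}

\begin{proof}
The derivative of $\log J$ with respect to the intensity of jumps of size $x$ is $H(x)-\psi(x)$ for $U$, and $H(-x)-\psi(-x)$ for $D$. It must be non-positive, and it must vanish almost everywhere for the corresponding intensity. Both $H$ and $\psi$ are multiplied by $\rho$ when their argument increases by $1$.
\end{proof}

As $H$ is upper semicontinuous, the set $\{H=\psi\}$ is closed. Let $a$ and $b$ be the largest numbers in $[0,\frac12]$ with $H(a)=\psi(a)$ and $H(-b)=\psi(-b)$. They bound the jumps of $U$ and $D$.

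A sequence of triples $(n,\alpha,s)$ with $n\to\infty$ is \emph{regular} if $\alpha$ and $r$ converge in $(0,1)$ and $\sigma$ converges in $[0,1]$. We use the same letters for the limits.

\begin{lemma}\label{limit}
Along a regular sequence, $P_n(s)/\Prob(Bin(n,\alpha)\le k)\to\rho\,\Phi(\theta)$. Let $L$ be extremal, $X\coloneqq1-L$ and $K\coloneqq n-k-1$. Along a subsequence, the sum of $n-K$ independent copies of $(X\mid X\le\frac12)$ and the sum of $K$ independent copies of $(1-X\mid X>\frac12)$ converge in law, together with their means, to an optimal pair. Every limit point in $(0,1)$ of the supports of $X$ is a contact point of that pair.
\end{lemma}

\begin{lemma}\label{nojump}
Let $\theta\in[0,1]$, and suppose that an optimal pair has a contact point. Then
$$\Phi(\theta)\le\frac r{1-\gamma\sigma^2},\qquad0<\theta<0.29,\qquad\kappa>4,\qquad w>1 .$$
Moreover $a>0$ and
\begin{equation}\label{abig}
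w>2(1-a)\frac{2+\kappa a}{2+3\kappa a}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: costs.} Consider a realization with drifts $d_+,d_-$, jumps $x_i$ of $U$ and jumps $y_j$ of $D$. Put
$$\Omega^+\coloneqq e^{\kappa d_+}\prod_i(1+\kappa x_i),\qquad\Omega^-\coloneqq e^{-\gamma d_-}\prod_j(1-\gamma y_j),$$
and call $\mathcal C\coloneqq\Omega^+\Omega^-/f(Z)$ its cost. Since $\E\Omega^+=e^{\kappa m}$ and $\E\Omega^-=e^{-\gamma m'}$, we have $1/\Phi=\E_\pi\mathcal C$.

For given $U$ and $D$, the products are smallest when as many jumps as possible have full size. Thus $\Omega^+\ge\Pi^+(U)$ and $\Omega^-\ge\Pi^-(D)$, where, with $x\bmod0\coloneqq0$,
$$\log\Pi^+(u)\coloneqq\int_0^u\frac{\kappa\,dx}{1+\kappa(x\bmod a)},\qquad\log\Pi^-(u)\coloneqq-\int_0^u\frac{\gamma\,dx}{1-\gamma(x\bmod b)}.$$
These functions are non-increasing in $a$ and $b$. They satisfy $\Pi^+(u)\ge(1+\kappa a)^{u/a}$ and $\Pi^-(u)\ge(1-\gamma b)^{u/b}$.

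On an interval of length one, the residues $x\bmod a$ and $x\bmod b$ are stochastically smaller than a uniform variable on $[0,1]$. Hence $\Pi^+(u+1)\ge\rho\,\Pi^+(u)$ and $\Pi^-(u+1)\ge r\,\Pi^-(u)$. Also $\Pi^+(u+y)\Pi^-(u'+y)$ is non-decreasing in $y$, because $\kappa/(1+\kappa/2)=\gamma/(1-\gamma/2)$. Consequently, for all $u,y\ge0$,
\begin{equation}\label{cost}
\frac{\Pi^+(u)\Pi^-(y)}{f(u-y)}\ge
\begin{cases}\rho\,\Pi^-(\sigma)&\text{if }u-y<\theta,\\ \Pi^+(\theta+y)\Pi^-(y)\ge\Pi^+(\theta)&\text{if }u-y\ge\theta.\end{cases}
\end{equation}
So every realization with jumps bounded by $a$ and $b$ costs at least $c_*\coloneqq\min\{\Pi^+(\theta),\rho\,\Pi^-(\sigma)\}$.

Let $x$ be $a$ or $1-b$. On $E_x$, appending a jump $a$ to $U$, or a jump $b$ to $D$, multiplies the cost by $(1+\kappa x)/\rho$. Hence $\mathcal C\ge c_*\rho/(1+\kappa x)$ on $E_x$. Since $\pi(E_x)=x$,
\begin{equation}\label{M}
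1/\Phi\ge c_*M(x),\qquad M(x)\coloneqq1+\frac{\kappa x(1-x)}{1+\kappa x}.
\end{equation}
Convexity gives $\psi(z+x)\le\psi(z)\psi(x)$ for $|x|\le1$. Therefore $\mathcal C\ge\psi(Z)/f(Z)$, which is at least $1+w+\kappa(1-a)\mathbf 1_{E_a}$. This gives a second bound,
\begin{equation}\label{lin}
1/\Phi\ge1+w+\kappa a(1-a).
\end{equation}

\emph{Step 2: we have $c_*<\rho\,\Pi^-(\sigma)$ and $a>0$.} If $b>0$, then
$$\log\big(e^{\gamma\sigma}\Pi^-(\sigma)M(1-b)\big)\ge\gamma+(b^{-1}-1)\log(1-\gamma b)+\log(1-\gamma b^2).$$
The right side is concave in $\gamma$ and vanishes at $\gamma=0$. At $\gamma=1$ it equals $1+b^{-1}\log(1-b)+\log(1+b)$. This last expression is concave in $b$, tends to $0$ at $b=0$, and is positive at $b=\frac12$. So the right side is positive, and $c_*=\rho\,\Pi^-(\sigma)$ would contradict \eqref{const} and \eqref{M}.

If $b=0$, then $a>0$, and $M(a)>1$ gives the same contradiction. Thus $c_*=\Pi^+(\theta)<\rho$, which excludes $\theta=1$. If $a=0$, then $c_*=e^w$ and $M(1-b)>1$, again contradicting \eqref{const}. So $a>0$, and \eqref{lin} excludes $\theta=0$.

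\emph{Step 3: the bound on $\Phi$.} Put $u=\kappa a$. From $\log(1+x)>2x/(2+x)$ for $x>0$ we get
\begin{equation}\label{up}
\log\big(\Pi^+(\theta)M(a)\big)>w-\frac{wu}{2+u}+\frac{2u(1-a)}{2+3u}.
\end{equation}
Together with $1/\Phi\le e^w$, this proves \eqref{abig}. Define
$$T_j\coloneqq\Big(1+\frac wj\Big)^{j-1}\Big(1+\frac wj\Big(2-\frac\theta j\Big)\Big),\qquad\text{so that}\qquad T_1=1+w(2-\theta)=\rho(1-\gamma\sigma^2).$$
If $a\ge\theta$, then \eqref{lin} gives $1/\Phi\ge T_1$. If $\theta/(j+1)\le a\le\theta/j$, then
$$\Pi^+(\theta)M(a)=(1+\kappa a)^{j-1}\big(1+\kappa(\theta-ja)\big)\big(1+\kappa a(2-a)\big).$$
This is log-concave in $a$, hence at least $\min\{T_j,T_{j+1}\}$. It remains to show, for $j\ge2$, that $T_j>e^w$ or $T_j\ge T_1$.

Let $w_0\coloneqq\frac23(2-\theta)$. For $w\le w_0$, apply \eqref{up} with $\theta/j$ in place of $a$. Then $u\le\frac23$, and we obtain $T_j>e^w$. For fixed $\theta$, the quotient $(T_j-1)/w$ increases with $w$. So for $w\ge w_0$ it is at least $(e^{w_0}-1)/w_0\ge\frac32w_0=2-\theta$, which means $T_j\ge T_1$. We conclude that $1/\Phi\ge T_1$.

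\emph{Step 4: the region.} By \eqref{const} we now have $\gamma\sigma+\log(1-\gamma\sigma^2)\le0$ and $1+w(2-\theta)\le e^w$. The first expression is concave in each variable and vanishes on the axes. It is positive at $(\gamma,\sigma)=(1,0.71)$ and at $(0.8,0.75)$. Hence $\theta<0.29$, and $\theta<\frac14$ whenever $\kappa\le4$. The second inequality fails when $\theta\le\frac14$ and $w\le1$. It follows that $\kappa>4$, and then that $w>1$.
\end{proof}

Taking $U$ to be $z$ times a Poisson variable and $D=0$ shows, for $0<z\le\frac12$, that
$$\Phi(z)\ge W(z)\coloneqq\max_{\mu\ge0}e^{-\kappa z\mu}(1-\gamma e^{-\mu}).$$
We use this formula for $W$ on all of $(0,1]$. At $z=\theta$ the maximizer is $v_*=\log(1+r\sigma/\theta)$, and
\begin{equation}\label{W}
W(\theta)=\frac{e^{-wv_*}}{1+w},\qquad\frac{w\sigma}{1+w}\le wv_*\le\gamma\sigma,\qquad\rho W(\theta)\ge\frac{e^{-\gamma\sigma}}{1-\gamma\sigma}.
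\end{equation}
The choice $\mu=0.43$ gives
\begin{equation}\label{W2}
W(\theta)\ge e^{-0.43w-1.052}.
\end{equation}

\begin{lemma}\label{far}
There is $\delta=\delta(\kappa,\theta)>0$, with $\delta/\theta^3\to0$ uniformly in $\theta$ as $\kappa\to\infty$, such that for large $\kappa$ every optimal pair with a contact point has the following properties.
\begin{itemize}
\item[(i)] All contact points lie within $\delta$ of $\theta$ or of $1$.
\item[(ii)] The drift of $U$ and the mean of $D$ are at most $\delta$.
\item[(iii)] The total mass $v$ of $\nu$ satisfies $r\le v\le\min\{\frac12,r/\theta\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Limits refer to $\kappa\to\infty$, and $c>0$ and all implied constants are absolute. We have $\sigma>0.71$ and $w>1$ by Lemma \ref{nojump}. Until Step 5 we assume that there is no drift. By \eqref{const} and \eqref{W},
\begin{equation}\label{lambda}
\rho\,\Phi\ge\lambda(\gamma\sigma),\qquad\lambda(y)\coloneqq\exp\big(y+3(y-0.8)_+\big).
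\end{equation}

\emph{Step 1: the values $f>1$ matter little.} Put $\varepsilon\coloneqq\rho/(\Phi\,\Pi^+(1+\theta))$. We have $1/\Phi\le e(1+w)$ by \eqref{W}, and $\Pi^+(1+\theta)\ge(1+\kappa/2)^2(1+w)$. So $\varepsilon=O(1/\kappa)$. By \eqref{lin} we also have $a\le11\theta$, whence
$$\varepsilon=O\big(w^2\theta^{-1}(1+11w)^{-1/(11\theta)}\big).$$
The two estimates give $\varepsilon=o(\theta^{10})$ uniformly in $\theta$. For $x\in\{0,a\}$ we have $(f(U+x)-1)_+\le\rho\,\Pi^+(U)/\Pi^+(1+\theta-x)$. Since $\E\Pi^+(U)\le e^{\kappa m}$,
\begin{equation}\label{wrap}
e^{-\kappa m}\,\E(f(U+x)-1)_+\le(1+\kappa x)\,\varepsilon\Phi .
\end{equation}
Let $A(z)\coloneqq e^{-\kappa m}\E\rho^{\lfloor U-z\rfloor}$ and $V(z)\coloneqq\max\{e^{-\kappa z},W(z)\}$. Corollary \ref{feige} and \eqref{wrap} give $A(z)\le V(z)+\varepsilon\Phi$ for $\theta\le z\le1$.

\emph{Step 2: $b$ and $m'$ are $O(\varepsilon)$.} If $b=0$ then $D=0$, so assume $b>0$. Let $Q$ be the law of $D$ reweighted by $\Omega^-e^{\gamma m'}$. This multiplies its jump intensity at $y$ by $1-\gamma y$. Put $h(y)\coloneqq A(\theta+y)/\Pi^-(y)$. Then $\Phi\le\E_Qh(D)$. Since $H(-b)=1-\gamma b$, also $\Phi\le\E_Qh(D+b)$. We claim that
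\begin{equation}\label{claim}
\tfrac12\big(h(y)+h(y+b)\big)\le\Phi\,\big(1-cb+4\varepsilon\mathbf 1\{y\le y_0\}\big),\qquad y_0\coloneqq4\varepsilon/c .
\end{equation}

Case 1: $\theta+y+b\le0.74$. The function $y\mapsto4^yV(\theta+y)$ is log-convex and is at most $\Phi$ at $0$. From $1-\gamma e^{-\mu}\le r(1+\kappa\mu)$ we get $\rho W(z)\le e^{z-1}/z$, so $\rho V(0.74)\le1.042$. By \eqref{lambda}, the value of the function at $0.74-\theta$ is at most
$$\frac{1.042\cdot4^{\sigma-0.26}}{\lambda(\gamma\sigma)}\,\Phi\le\big(1.042\cdot4^{0.54}e^{-0.8}+o(1)\big)\Phi\le0.995\,\Phi .$$
As $\Pi^-(y)\ge4^{-y}$, we obtain $h(y)\le\Phi(1-2cy+4\varepsilon)$ on $[0,0.74-\theta]$. This gives \eqref{claim}.

Case 2: $\theta+y+b>0.74$, so that $\theta+y>0.24$. The left side of \eqref{claim} is at most the supremum over $u\ge0$ of
$$\frac{f(u-y)+f(u-y-b)/(1-\gamma b)}{2\,\Pi^+(u)\Pi^-(y)}.$$
If $f(u-y-b)=f(u-y)$, apply \eqref{cost} at $(u,y+b)$ and use $\Pi^+(0.74)\ge\rho$. The quotient is then at most $(1-\gamma b/2)/(\rho\,\Pi^-(\sigma))$. Otherwise $f(u-y-b)=rf(u-y)$, and \eqref{cost} at $(u,y)$ bounds the quotient by
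$$\frac{\frac12+r}{\rho\min\{\Pi^-(\sigma),\ 0.24\,(0.76+\theta)\}}.$$
We have $0.24\,(1.76-\sigma)\lambda(\sigma)>0.51$ on $[0.71,1]$. By \eqref{lambda} it thus suffices to prove, with $z=\gamma b$, that
$$\Pi^-(\sigma)\lambda(\gamma\sigma)\ge(1-z/2)\,e^{z/1000}.$$
For fixed $z$, $\log\Pi^-(\sigma)$ is a function of $\gamma\sigma$ with slope in $[-2,-1]$. The left side is therefore smallest at $\gamma\sigma=0.8$. For $0.4\le z\le0.5$ it equals there
$$(1-z)(0.2+z)e^{0.8}\ge0.45\,e^{0.8}(1-z/2)>1.001\,(1-z/2).$$
For $z\le0.4$ use $\Pi^-(\sigma)\ge(1-z)^{0.8/z}$. The power series of $0.8+\frac{0.8}z\log(1-z)-\log(1-z/2)$ begins with $z/10$, and all later coefficients are negative. So this case follows from $z=0.4$, and \eqref{claim} is proved.

Take $Q$-expectations in \eqref{claim}. As the jumps of $D$ are at most $b$, we have $\E_Qe^{-D/b}\le e^{-m'/(4b)}$. Hence
$$b\le y_0\,Q(D\le y_0)\le y_0\,e^{(y_0-m'/4)/b}.$$
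It follows that $b\le y_0$ and $m'/4\le y_0+b\log(y_0/b)\le2y_0$.

\emph{Step 3: the mean of $U$.} Write $m=\mu\theta$. From $H(a)=1+\kappa a$, \eqref{wrap} and Step 2,
\begin{equation}\label{Ha}
(1+\kappa a)\,\Phi\le(1+O(\varepsilon))\,e^{-w\mu}.
\end{equation}
Suppose $\mu\ge1$. Then $\kappa a=O(\varepsilon)$ by \eqref{const}, and $w\le1.85$ by \eqref{W2}. This contradicts \eqref{abig}. So $\mu<1$, and Corollary \ref{feige} with \eqref{wrap} gives
\begin{equation}\label{near}
V(\theta)\le\Phi\le(1+O(\varepsilon))\,e^{-w\mu}(1-\gamma e^{-\mu})\le(1+O(\varepsilon))\,W(\theta).
\end{equation}
For $\mu\ge0.49$, a geometric mean of $e^{-w}$ and \eqref{W2} gives $V(\theta)\ge e^{-w\mu-1.846(1-\mu)}$. On $[0.49,1]$ the function $\log(1-e^{-\mu})+1.846(1-\mu)$ is decreasing and less than $-0.006$. Hence \eqref{near} forces $\mu<0.49$.

With $\chi\coloneqq w(\mu-v_*)$ we have
$$\frac{e^{-w\mu}(1-\gamma e^{-\mu})}{W(\theta)}=e^{-\chi}\big(1+w(1-e^{-\chi/w})\big)\le e^{-\chi}(1+\chi).$$
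So \eqref{near} gives $\chi=O(\sqrt\varepsilon)$. Using \eqref{W} and \eqref{Ha}, we obtain
\begin{equation}\label{amu}
\mu=v_*(1+O(\sqrt\varepsilon)),\qquad a\le\theta(1+O(\sqrt\varepsilon)).
\end{equation}

\emph{Step 4: there is no contact point below $\theta$.} Let $x_*$ be the infimum of the contact points, and suppose that $y<\theta$ is one of them. For $\varphi\ge0$, the Mecke formula for Poisson processes and Lemma \ref{foc} give
$$\kappa\,\E_\pi\Big[\sum_i\varphi(x_i);E_y\Big]=\int\varphi(x)\big(H(x+y)-H(x)\big)\,\nu(dx)\le\kappa y\int\varphi\,d\nu .$$
Here we used that $H=\psi$ at the jumps and that $\psi$ has slope at most $\kappa$ on $(-\infty,1]$. In the same way $\E_\pi[D;E_y]\le ym'$.

On $E_y$ we have $U\ge\theta-y$ or $D>\sigma>\frac12$. Take $\varphi(x)=\min\{x/(\theta-y),1\}$ and divide by $\pi(E_y)=y$. This yields
$$1\le\frac m{\max\{\theta-y,x_*\}}+2m'.$$
Letting $y$ tend to $x_*$ gives $1\le2\mu+O(\varepsilon)$, which contradicts $\mu<0.49$.

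Thus the contact points lie in $[\theta,a]\cup[1-b,1)$. By \eqref{amu}, $v=v_*(1+O(\sqrt\varepsilon))$, and $v\le\mu<0.49$. By \eqref{W}, $\kappa v_*\ge\sigma/(2\theta)>1.2$ and $\rho v_*\le(1-\theta)/\theta$. This proves the lemma for pairs without drift, with $\delta=O(\sqrt\varepsilon)$.

\emph{Step 5: drift.} Removing the drift does not change $H$. By Lemma \ref{nojump}, the threshold cannot reach $0$ or $1$ during the removal. So a general optimal pair is a pair as above, at a threshold $\theta$, with an added drift $d$, and it stays optimal at all intermediate thresholds.

If the drift is in $U$, let $\eta=\min\{d,0.2\}$. Then
$$e^{-\kappa\eta}\Phi(\theta)=\Phi(\theta+\eta)\ge W(\theta+\eta)\ge e^{-\kappa v_*\eta}W(\theta).$$
If it is in $D$, then similarly $e^{\gamma d}\Phi(\theta)\ge e^{\kappa v_*d}W(\theta)$. Since $v_*<\frac12$ and $\kappa v_*>1.2$, \eqref{near} gives $d=O(\varepsilon)$ in both cases. A shift of the threshold by $O(\varepsilon)$ preserves (i)--(iii).
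\end{proof}

We consider three types of support for the loss:
$$\text{(I) }\Big\{\frac\sigma{n-k},1\Big\},\qquad\text{(II) }\Big\{0,\frac s{k+1}\Big\},\qquad\text{(III) }\big\{u,\ \sigma-(n-k-1)u,\ 1\big\},\quad0\le u<\frac\sigma{n-k}.$$
The laws of types (I) and (II) with mean $\alpha$ give the two terms of \eqref{closed}.

\begin{lemma}\label{exact}
Take the subsequence and the pair of Lemma \ref{limit}. If the pair has no contact point, then $L$ has type (I) or (II) for large $n$. If it has one and $\kappa$ exceeds an absolute constant, then $L$ has type (III) for large $n$. In that case $U=xN_v$ and $D=x-\theta=\lim Ku$ for some $x\in[\theta,\frac12]$, where $N_v$ is Poisson with mean $v$.
\end{lemma}

We can now state and prove our main result.

\begin{theorem}\label{main}
There is $r_0>0$ with the following properties. Given $\eta>0$, let $n\ge n_0(\eta)$, $\alpha\le1-\eta$ and $\eta\le s/n\le\alpha-\eta$.
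\begin{itemize}
\item[(a)] If $r\ge1/5$ or $\sigma\le0.7$, every extremal law has type (I) or (II), and \eqref{closed} holds.
\item[(b)] If $r\le r_0$, every extremal law has type (I), (II) or (III). If also $0.8\le\sigma\le1-2r$, it has type (III).
\end{itemize}
Now fix $r\le r_0$, and consider regular sequences with limits $r$ and $\sigma\in[0.8,1-2r]$.
\begin{itemize}
\item[(c)] We have $P_n(s)/\Prob(Bin(n,\alpha)\le k)\to e^{\gamma\sigma}\Psi(\sigma)$, where
$$\Psi(\sigma)\coloneqq\max_{1-\sigma\le x\le\frac12,\ v\ge0}e^{-\gamma(1-x)-\kappa xv}\,\E\rho^{1+\lfloor(N_v-1)x\rfloor}.$$
The function $\Psi$ is a devil's staircase: it is continuous, non-decreasing and non-constant, and it is locally constant on a dense open set. This set can be chosen so that, for $\sigma$ in it and $n$ large, every extremal law has three atoms, none of which is $0$.
\end{itemize}
In particular, Conjecture 1 of \cite{meester} is false.
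\end{theorem}

\begin{proof}
A sequence of counterexamples to (a) or (b) with $n\to\infty$ would have a regular subsequence, so we may use Lemma \ref{limit}. Under (a), the limit pair has no contact point by Lemma \ref{nojump}. Lemma \ref{exact} then gives (a), and it also gives the first part of (b).

Let $0.8\le\sigma\le1-2r$ with $r$ small. Then $w\ge1.9$ and $\gamma\sigma\ge0.798$. By \eqref{W} and \eqref{W2}, $W(\theta)>\max\{e^{-w},re^{\gamma\sigma}\}$. So no constant pair is optimal, and the limit pair has a contact point. Lemma \ref{exact} gives the rest of (b). Evaluating $J$ at the pairs $(xN_v,x-\theta)$ gives $\rho\,\Phi(\theta)=e^{\gamma\sigma}\Psi(\sigma)$, and we have just seen that $\Psi>1$.

By \eqref{drift}, $\Psi$ is continuous and non-decreasing. Lemma \ref{nojump} gives $\Psi(0.8)<3$, while \eqref{const} gives $\Psi(1-2r)\ge\rho e^{-3}$. So $\Psi$ is not constant.

Fix a rational $q\in(2r,\frac15)$. We claim that for $\theta$ slightly below $q$, every maximizer in the definition of $\Psi$ has $x\ge q$. Otherwise there are $\theta_j\uparrow q$ and maximizers $(x_j,v_j)$ with $\theta_j\le x_j<q$. The objective is at most $\rho\exp(-v(1+\kappa x-\rho^x))$, so the $v_j$ are bounded. Assume $v_j\to v$. Then $v>0$, because $\Psi>1$.

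With positive probability $(N_v-1)q$ is a positive integer. On that event $\lfloor(N_v-1)x_j\rfloor<(N_v-1)q$. Hence the upper limit of the objective at $(x_j,v_j)$ is strictly less than its value at $(q,v)$. But $(q,v)$ is admissible for every $\theta_j$, a contradiction.

Thus $\Psi$ is constant for $\theta$ in an open interval ending at $q$. The union of these intervals is dense. On it every limit of $Ku$ equals some $x-\theta>0$, so $u>0$ for large $n$. All three-point laws in Meester's list have an atom at $0$.
\end{proof}

\section{A comment on FWER controlling algorithms}

The fixed sequence and fallback procedures can only reject more hypotheses when their p-values decrease. Among valid p-values that are non-decreasing in $\hat R$, the choice $P_n(n\hat R)$ is therefore the most powerful input for them. By Lemma \ref{limit}, along a regular sequence with $0<\sigma<1$, the PRW and Bentkus p-values of \cite{alvarez} exceed it by the limiting factors $1/(\gamma\Phi(\theta))$ and $e/\Phi(\theta)$. Hoeffding's p-value exceeds it by a factor of order $\sqrt n$. At $r=\sigma=\frac12$, for example, the first two factors are about $3.1$ and $4.2$.

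In the region left open by Theorem \ref{main}, the asymptotic formula of Lemma \ref{limit} still holds, and
$$\max\{e^{-w},re^{\gamma\sigma}\}\le\Phi(\theta)\le\max\Big\{e^{-w},\ re^{\gamma\sigma},\ \frac r{1-\gamma\sigma^2}\Big\}.$$
Since $n_0$ is not explicit, \eqref{closed} is not a certified p-value at a given sample size. It is a lower bound on all the p-values above, for every $n$ at which its two laws exist. Tests that use more of the sample than $\hat R$, such as the one in \cite{vt}, are outside this comparison.

\newpage
\section*{Appendix}

Here limits refer to $n\to\infty$ along a regular sequence, and the constants $c,C$ may depend on its limit. We use $X=1-L$, its mean $p=1-\alpha$, and $S=\sum_iX_i$. The threshold is $t=n-s=K+\theta_n$, so that $P_n=\Prob(S\ge t)$. With $\tau=\lim t/n$ we have $\rho=\tau(1-p)/(p(1-\tau))$.

We use Bennett's inequality in the following form. A sum of independent centred variables that are at most $\beta$, with total variance $\mathcal V$, is at least $x>0$ with probability at most $(e\mathcal V/(\beta x))^{x/\beta}$.

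\subsection*{Proof of Lemma \ref{limit}}

\emph{Compactness.} We tilt exponentially, as in \cite{br}, using the values of $\rho$ and $p$ at $n$. If $\tilde\E$ refers to the law of $X$ reweighted by $\rho^X$, then
$$P_n=(\E\rho^X)^n\rho^{-t}\,\tilde\E[\rho^{t-S};S\ge t].$$
The Bernoulli law shows that $P_n\ge cn^{-1/2}(1+\kappa p)^n\rho^{-t}$. Also $\rho^x\le1+\kappa x-cx(1-x)$ on $[0,1]$. Hence $\E X(1-X)\to0$, and the tilted law tends to Bernoulli$(\tau)$. The Kolmogorov--Rogozin inequality now bounds the last factor by $Cn^{-1/2}$. It follows that $n\,\E X(1-X)\le C$.

So the two sums in the lemma have bounded means $m_n$ and $m_n'$. Along a subsequence, the measures $(n-K)\,x\,\Prob(X\in dx\mid X\le\frac12)$ converge weakly, and so do their analogues for $1-X$. The sums then converge to a pair, whose drifts are the limiting masses at $0$.

\emph{The value.} Call a value \emph{high} if it exceeds $\frac12$. Let $q$ be the probability of a high value, and put $b_q(j)\coloneqq\Prob(Bin(n,q)=j)$. The mean constraint is
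\begin{equation}\label{mean}
p=q+(1-q)\frac{m_n}{n-K}-q\frac{m'_n}K .
\end{equation}
It gives $b_q(K)/b_p(K)\to e^{-\kappa m+\gamma m'}$. Let $Z_{n,i}$ be $S-(K-i)$, conditioned on $K-i$ high values. Then
$$P_n=\sum_ib_q(K-i)\,\Prob(Z_{n,i}\ge\theta_n+i).$$
For fixed $i$ we have $Z_{n,i}\to Z$ in law and $b_q(K-i)/b_q(K)\to\rho^i$. This ratio decays geometrically for $i<0$ and is at most $C^i$ for $i\ge0$. Each exponential moment of $Z_{n,i}$ is bounded uniformly in $n$ and $i$. Therefore
$$\limsup\frac{P_n}{b_p(K)}\le e^{-\kappa m+\gamma m'}\sum_i\rho^i\,\Prob(Z\ge\theta+i)=\frac J\gamma .$$

Conversely, any pair with finite jump intensities arises from laws of mean $p$. Spread its drifts and jumps evenly over $n-K$ and $K$ summands, and choose $q$ by \eqref{mean}. The same computation gives a lower bound with $\Prob(Z>\theta+i)$ in place of $\Prob(Z\ge\theta+i)$. A small extra drift in $U$ removes this distinction, and replacing small jumps by their mean covers general pairs. So $P_n/b_p(K)\to\Phi(\theta)/\gamma$, and the limit pair is optimal. Finally, $\Prob(Bin(n,\alpha)\le k)\sim r\,b_p(K)/\gamma$.

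\emph{The support.} By the Lagrange conditions \cite[(8), (9)]{meester}, the function $G_n(x)\coloneqq\Prob(X_2+\dots+X_n+x\ge t)$ agrees on the support of $X$ with an affine function $\ell_n$. Given $S\ge t$, the expected number of high values is $K+O(1)$. So $\E[\ell_n(X);X>\frac12]\sim\tau P_n$ and $\E[\ell_n(X);X\le\frac12]\sim(1-\tau)P_n$. Hence
$$\frac{\ell_n(x)}{P_n}\to\frac{1-\tau}{1-p}\,(1+\kappa x).$$
If $x_n\to x$, the expansion above with $n-1$ variables gives $\limsup G_n(x_n)/P_n\le\frac{1-\tau}{1-p}H(x)$. At a limit of support points we get $H(x)\ge1+\kappa x$, as required.\hfill$\square$

\subsection*{Proof of Lemma \ref{exact} when there is no contact point}

The pair is constant. Since $\gamma<\log\rho<\kappa$, it is $(\theta,0)$ or $(0,\sigma)$. Put $j=K$ in the first case and $j=K+1$ in the second, and redefine $m_n,m_n'$ with $j$ in place of $K$. Let $y$ be $m_n'$ in the first case and $m_n$ in the second.

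Let $Y$ be $S-t$ conditioned on $j$ high values, and let $\mathcal V$ be its variance. The supports tend to $\{0,1\}$, so $\E Y\to0$, $\mathcal V\to0$ and $\E Y^4=o(\E Y^2)$. From $Y^2\le|Y|+Y^4$ we get $\mathcal V=O(\E|Y|)$ and $\E Y^4=o(\E|Y|)$.

The conditions $Y=0$ and $y=0$ characterize the law of type (II) in the first case and of type (I) in the second. Let $P^0$ be its tail probability. By \eqref{mean}, the gradient of $\log\Prob(Bin(n,q)\ge j)$ in $(m_n,m_n')$ tends to $(-\kappa,\gamma)$, uniformly on bounded sets. Since $\E Y=m_n-m_n'-(t-j)$,
$$\log\frac{\Prob(Bin(n,q)\ge j)}{P^0}\le-\gamma\E Y_++\kappa\E Y_--(\kappa-\gamma)y+o(\E|Y|+y).$$
Given $j-i$ high values with $i\ge1$, Bennett's inequality with $x=i/2$ and $\beta=\frac1{10}$ bounds the probability of $S\ge t$ by $(C\mathcal V)^{5i}$. So
$$P_n\le\Prob(Bin(n,q)\ge j)\,\big(1-(\gamma+o(1))\Prob(Y<0)+O(\mathcal V^5)\big).$$
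Finally, $\mathbf 1\{Y<0\}\ge3\rho Y_--(3\rho Y)^4$. Altogether, for large $n$,
$$\log(P_n/P^0)\le-c\,(\E|Y|+y).$$
As $P_n\ge P^0$, we conclude that $Y=0$ and $y=0$.\hfill$\square$

\subsection*{Proof of Lemma \ref{exact} when there is a contact point}

Lemma \ref{far} applies. We call a quantity \emph{negligible} if its upper limit in $n$ is $o(\theta^3)$, uniformly as $\kappa\to\infty$. Put $\Lambda\coloneqq\kappa v\in[\frac12,1/\theta]$.

\emph{Step 1: a reference family.} Split the values that are not high into \emph{low} ones, below $\theta/2$, and \emph{middle} ones. Let $\zeta$, $X^*$ and $1-\upsilon$ have the law of $X$ conditioned on being low, middle and high. By Lemmas \ref{limit} and \ref{far}, $\max\zeta\to0$. Each of
$$|X^*-\theta|,\qquad\upsilon,\qquad K\E\upsilon,\qquad m_0\coloneqq(n-K-1)\E\zeta$$
is at most $\delta+o(1)$. The probability of a middle value is $(v+o(1))(1-p)/(n-K)$.

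A sample has \emph{pattern} $(N,i)$ if it has $N$ middle values and $K-i$ high ones. It \emph{succeeds} if $S\ge t$. Let $Y$ be $S-t$ conditioned on the pattern $(1,0)$. We will show that $Y=0$ and $m_0=0$. Then $\zeta=0$, and $X^*$ and $\upsilon$ are constants with $K(1-\upsilon)+X^*=t$, which proves the lemma.

For $x\in[\theta_n,\frac12]$, consider the atoms $0$, $c_xx$ and $c_x$, where $c_x\coloneqq t/(K+x)$. With these atoms, the pattern $(N,i)$ succeeds exactly when $(N-1)x\ge i$. Define $x_0$ by $c_{x_0}=1-\E\upsilon$, so that $\theta_n\le x_0\le\theta+\delta+o(1)$. Put $\xi\coloneqq X^*-c_{x_0}x_0$. Then $\E Y=\E\xi+m_0$.

Let $P^0$ be the success probability with the atoms for $x_0$ and the three class probabilities of $X$. Put $g(N,i)\coloneqq\Prob(\text{pattern }(N,i))/P^0$. The patterns that fail for $x_0$ are of two kinds:
\begin{itemize}
\item \emph{remote} patterns, with $i\ge0$ and $N\le0.95\,i/\theta$;
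\item \emph{open} patterns, with $i\ge1$, $N>0.95\,i/\theta$ and positive \emph{gap} $d\coloneqq\frac i{N-1}-x_0$.
\end{itemize}

Ratios of multinomial probabilities give $g(N,i)\le(2/\theta)^i(2v)^{N-1-i}/N!$ for $N>i\ge1$. Since $N>0.95\,i/\theta$ implies $N\ge3i+1$, we obtain
\begin{equation}\label{negl}
\theta^{-2}\sum_{i\ge1}\ \sum_{N>0.95\,i/\theta}N^3g(N,i)\quad\text{is negligible}.
\end{equation}
Indeed, the factorials give this when $\theta\to0$, and $v\le r/\theta\to0$ gives it when $\theta$ stays away from $0$. The sum in \eqref{negl} includes every pattern with $i\ge1$ that succeeds for $x_0$. So, up to a negligible error, $g(1,0)$ tends to $\gamma ve^{-v}/(1-\gamma e^{-v})$. As $r\le v\le\frac12$, we get $g(1,0)\ge\frac14$.

A remote pattern succeeds for $X$ only if its low values sum to at least $\theta/2+i/25$. That sum has mean at most $\delta+o(1+i)$ and variance $o(m_0)$. Also $\sum_Ng(N,i)\le C^{1+i}$. By Bennett's inequality, remote patterns contribute $o(m_0)$ to $P_n/P^0$.

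\emph{Step 2: comparison with the family.} Let $G(\eta)$ be the total weight $g$ of the open patterns with gap at most $\eta$. With the atoms for $x_0+\eta$, the success probability is $P^0(1+G(\eta))$. The mean of this law falls short of $p$ by $\frac{1-p}{n(1-\tau)}\Delta$, where
$$\Delta=v\E\xi+m_0-(v-r)\eta+o(|\E\xi|+m_0+\eta).$$
Restore the mean by moving mass between the low and the high atom. The logarithmic derivative of the success probability in that mass is $n\big(\frac\tau p-\frac{1-\tau}{1-p}+o(1)\big)$. So the success probability is multiplied by $e^{(\kappa+o(1))\Delta}$, and the result is at most $P_n$.

We may therefore write $P_n=P^0e^{B+\omega}$, with $\omega\ge0$ and
$$B=\Lambda\E Y+\kappa(1-v)m_0-o(\E|Y|+m_0),$$
in such a way that for all $\eta\ge0$
$$\log(1+G(\eta))\le\omega+(\kappa(v-r)+o(1))\,\eta .$$
We have $v-r\le(1-\theta)v$, and $G$ is negligible. So $G(\eta)\le e^\omega-1+\Lambda'\eta$, where $\Lambda'/\Lambda$ equals $1-\theta$ up to a negligible error. Remove weight $e^\omega-1$ from the open patterns (or all of their weight, if that is less), starting with the smallest gaps. The remaining weights $\tilde g\le g$ satisfy
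\begin{equation}\label{lip}
\sum_{d\le\eta}\tilde g\le\Lambda'\eta\qquad\text{for all }\eta\ge0 .
\end{equation}

\emph{Step 3: the gain from open patterns.} Take an open pattern and put $z\coloneqq c_{x_0}(N-1)d$. It has no more low values than the pattern $(1,0)$, and it has $i$ fewer high values. So there is a coupling in which $S-t+z$ is at most the sum of $Y_+$, of $N-1$ copies of $\xi_+$, and of $i$ copies of $(\upsilon-\E\upsilon)_+$. Let $\beta\coloneqq\theta^2/10$ and
$$\varphi_{N,i}(y)\coloneqq\frac{\min\{y,z\}}{(1-\beta)z}\,\mathbf 1\Big\{y\ge\frac{\beta z}{2N}\Big\}.$$
There are at most $2N$ terms, so on success their images under $\varphi_{N,i}$ sum to at least $1$. We claim that for all $y\ge0$, up to negligible multiples of $y$,
\begin{equation}\label{farey}
\sum_{\text{open}}\tilde g\,(N-1)\varphi_{N,i}(y)\le\frac{\Lambda'y}{1-\beta},\qquad\sum_{\text{open}}\tilde g\,\varphi_{N,i}(y)\le(\theta+2\beta)\frac{\Lambda'y}{1-\beta}.
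\end{equation}

We have $(N-1)\varphi_{N,i}(y)\le y/((1-\beta)c_{x_0}d)$. By \eqref{negl}, patterns with $d\ge\beta$ can therefore be ignored. The others satisfy $1/(N-1)\le x_0+d\le\theta+2\beta$, so it suffices to prove the first inequality.

A pattern contributes only if $d\le3y/\beta$. Among the contributing patterns choose one with the least $N$, and let $d_0$ be its gap. By \eqref{lip}, the patterns with gap $d_0$ contribute at most $\Lambda'y/((1-\beta)c_{x_0})$. For any other, $d-d_0$ is a non-zero difference of two fractions with denominators below $N$. Hence $N^{-2}\le3y/\beta$, and $\varphi_{N,i}(y)\le2\le6N^2y/\beta$. These patterns are covered by \eqref{negl}. As $c_{x_0}\to1$, \eqref{farey} follows.

Jensen's inequality gives $\E\xi_+\le\E Y_+$. The variable $Y$ contains $K$ independent copies of $\E\upsilon-\upsilon$, so the Marcinkiewicz--Zygmund inequality gives $\E|\upsilon-\E\upsilon|\le CK^{-1/2}\E|Y|$. Moreover
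$$\frac{(1-\theta)(1+\theta+2\beta)}{1-\beta}\le1-0.7\,\theta^2 .$$
Add the removed weight and the remote patterns, and subtract the failures of the pattern $(1,0)$. For large $\kappa$ we obtain
\begin{equation}\label{final}
e^{B+\omega}=\frac{P_n}{P^0}\le e^\omega-\tfrac14\Prob(Y<0)+\big(1-\tfrac12\theta^2\big)\Lambda\E Y_++o(\E|Y|+m_0).
\end{equation}

\emph{Step 4: conclusion.} Given its middle and low values, $Y$ is a constant that is at least $-\delta-o(1)$, minus a sum of $K$ copies of $\upsilon$. Stop that sum when it first exceeds the constant. The overshoot is at most $2\delta+o(1)$, and the remaining terms have mean at most $\delta+o(1)$. Hence $\E Y_-\le4\delta\,\Prob(Y<0)$.

It follows that $B\ge-4\delta/\theta-o(1)$. By Step 1, $P_n/P^0$ exceeds $1$ by at most a negligible amount, so $e^\omega\le2$. Using $e^{B+\omega}-e^\omega\ge e^\omega B$ in \eqref{final} gives
$$\tfrac12\theta^2\Lambda\E Y_++\tfrac12\kappa m_0+\Big(\frac1{16\delta}-2\Lambda\Big)\E Y_-\le o(\E|Y|+m_0).$$
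For large $\kappa$ the three coefficients on the left are positive, and they do not depend on $n$. Therefore $Y=0$ and $m_0=0$ for large $n$.\hfill$\square$

\end{document}
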